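# Context-Parametric Inversion: A Short Proof and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruction finetuning should teach a language model to use the context it is given. Goyal, Baek, Kolter and Raghunathan found that context reliance instead rises and then falls, and explained this **context-parametric inversion** with a theorem about a one-layer transformer. We give a short, self-contained proof of that theorem, using the scalar chain rule, one table of inner products, and the exponential decay of the logistic derivative. The theorem needs a correction: an inequality in its original proof is false for some admissible parameters, and the conclusion can fail with it. We identify the necessary and sufficient condition for the conclusion, so our proof covers every case in which the theorem is true. The condition holds automatically when the context is sufficiently more informative than chance.

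## 1 Introduction

A language model can answer a question from its prompt or from facts stored in its weights, and the two sources may disagree. Goyal et al. (2025) tracked which source prevails during instruction finetuning (IFT). Across several models and datasets, the preference for the context grows early in training and later declines.

Their main theorem reproduces this pattern in two gradient steps of a one-layer transformer. The training set mixes *context-critical* examples, where only the context predicts the answer, with *non-context-critical* examples, where the subject predicts it better. For a suitable learning rate, the first step raises context reliance on a conflicting test example and the second lowers it. The proof passes through seven lemmas, which differentiate the attention matrix, solve for the pretrained logits, and compare the resulting expressions.

How much of this calculation does the decline depend on? Very little. Each example pulls attention in a fixed direction, with strength of order $e^{-|g|}$, where $g$ is the gap between its two attention scores. After one large step, the class with the smaller $|g|$ therefore controls the gradient. The idea of using a large step is due to Goyal et al. Our simplification is that *the two exponents alone decide the second step*. We need no softmax Jacobian, no formula for the updated predictions, and no monotonicity lemma. The argument also handles unequal class sizes, which the original statement allows but its calculation does not treat.

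The exponents also show when the theorem holds. **Under its formal assumptions alone, the original statement is false**, and §4.2 gives a counterexample. We prove the conclusion under one explicit inequality, $(\star)$ below, and show that no learning rate works when it fails. We also derive $(\star)$ from a quantitative form of the informal requirement of Goyal et al. that the context predict the answer far better than chance.

The proof of the theorem occupies Appendices A.1–A.3. The material in §4 and Appendix A.4 establishes its exact scope and is not used in that proof.

## 2 Related Works

**Knowledge Conflicts in LLMs:** Longpre et al. (2021) construct conflicts between context and memory by substituting entities, and Shi et al. (2023) strengthen the context at decoding time. Wang et al. (2025) study a loss of context awareness after IFT. The model and the two-phase statement considered here belong to Goyal et al. (2025), whose Proposition 1 and Theorem 1 correspond to ours. Theirs is the only earlier proof we know of.

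**Training Dynamics of Attention:** Ghosal et al. (2024) study finetuning on subject–relation pairs. They write the two-token attention gradient as a scalar multiple of a rank-one matrix, and our gradient formula has the same form. Tarzanagh et al. (2023) reduce key-query training with a fixed query to training a vector. They also observe that the exponential tails of softmax, rather than the choice of loss, govern its asymptotics. We apply this viewpoint to a single large step. None of these results is assumed below.

## 3 Theoretical Analysis of the Inversion

We use the setting of Goyal et al. (2025), including the assumptions in their appendix. We write $\sigma$ for softmax and $\psi(g)=1/(1+e^{-g})$ for the logistic function.

**Data Structure.** The vocabulary consists of $K_S$ subjects $\mathcal S$, $K_A>K_S$ answers $\mathcal A$, and a relation token $r$. Answers also serve as contexts. The embeddings are

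$$
\phi(s)=\frac{\tilde s+\theta_S}{\sqrt2}\quad(s\in\mathcal S),\qquad
\phi(c)=\frac{\tilde c+\theta_C}{\sqrt2}\quad(c\in\mathcal A),
$$

where $\theta_S,\theta_C$ and all the $\tilde s,\tilde c$ are orthonormal. The unit vector $\phi(r)$ is orthogonal to the other embeddings.

**Model Setup.** The value matrix $W_V$ and the head $W_H$, whose columns are the embeddings, are frozen. Put $v(y)=W_H^\top W_V\phi(y)$. Only the key-query matrix $W=W_{KQ}$ is trained. On input $[c,s,r]$, token $y$ has attention score $\phi(y)^\top W\phi(r)$.

Initially, all contexts and subjects have equal scores and $r$ receives zero attention. Zero attention means a score of $-\infty$, so we treat $r$ as a masked key. Its weight stays zero, as in the original calculation. The output logits are thus

$$
z=p\,v(c)+(1-p)\,v(s),\qquad p=\psi(g),\qquad g=(\phi(c)-\phi(s))^\top W\phi(r). \tag{1}
$$

We call $g$ the *gap* of the input. Every gap is zero at $t=0$.

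**Objective.** The training set $\mathcal D$ has $n$ examples $[c_i,s_i,r]$, with distinct subjects and distinct contexts. The label of example $i$ is $c_i$. For a learning rate $\eta>0$,

$$
L(W)=-\frac1n\sum_{i=1}^n\log\sigma(z_i)_{c_i},\qquad W^{(t+1)}=W^{(t)}-\eta\nabla L(W^{(t)}).
$$

### 3.1 IFT Data Composition

For each training example, $v(c)$ and $v(s)$ agree outside coordinate $c$. Both equal $o_c$ on the other answers, $o_r$ on $r$, and $0$ on subjects, for constants $0<o_r\le o_c$. The context alone predicts the label with probability $\sigma(v(c))_c=\delta_C>3/(K_A-1)$. There are two classes:

- **Context-critical points ($\mathrm C$).** The subject is uninformative: $v(s)_c=o_c$.
- **Non-context-critical points ($\mathrm{C+S}$).** The fact is memorized: $\sigma(v(s))_c=\delta_M>2\delta_C$.

Their sizes satisfy $n_{\mathrm C}\ge n_{\mathrm{C+S}}\ge1$.

Let $Z=(K_A-1)e^{o_c}+e^{o_r}+K_S$. The log-odds of the label under the context, and under the subject in each class, are

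$$
\alpha=\log\frac{\delta_C}{1-\delta_C},\qquad
\beta_{\mathrm C}=o_c-\log Z,\qquad
\beta_{\mathrm{C+S}}=\log\frac{\delta_M}{1-\delta_M}.
$$

Since $K_A-1<Ze^{-o_c}<2K_A$, they satisfy

$$
-\log(2K_A)<\beta_{\mathrm C}<-\log(K_A-1)<\alpha<\beta_{\mathrm{C+S}}. \tag{2}
$$

Only the label's logit depends on $p$ in (1). An example of class $X$ therefore has loss $h_X(p)$ and *pull* $\mu_X(p)=-h_X'(p)$ given by

$$
h_X(p)=\log\bigl(1+e^{-p\alpha-(1-p)\beta_X}\bigr),\qquad
\mu_X(p)=\frac{\alpha-\beta_X}{1+e^{p\alpha+(1-p)\beta_X}}. \tag{3}
$$

By (2), $\mu_{\mathrm C}>0>\mu_{\mathrm{C+S}}$ on all of $[0,1]$. Write $m_X=\mu_X(1/2)$ for the initial pulls, which are the quantities of the same name in Goyal et al. The condition that governs the inversion is

$$
\rho:=\frac{|m_{\mathrm{C+S}}|}{m_{\mathrm C}}<\frac{2n_{\mathrm C}+1}{2n_{\mathrm{C+S}}+1}. \tag{$\star$}
$$

### 3.2 IFT Training Dynamic

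**Proposition 1 (Two Phases).** *Assume $(\star)$. For every sufficiently large $\eta$, the following hold.*

- ***First Phase.*** $\quad\theta_S^\top[-\nabla L(W^{(0)})]\phi(r)<0<\theta_C^\top[-\nabla L(W^{(0)})]\phi(r)$.
- ***Second Phase.*** $\quad\theta_C^\top[-\nabla L(W^{(1)})]\phi(r)<0<\theta_S^\top[-\nabla L(W^{(1)})]\phi(r)$.

The proof is in Appendix A.1. In the first step, each gap receives a push shared by all examples and a further push from its own example. The two reinforce each other on $\mathrm C$ points and oppose each other on $\mathrm{C+S}$ points. Attention saturates more strongly on the $\mathrm C$ points, so the $\mathrm{C+S}$ points determine the second step.

The next statement turns the informal requirement $\delta_C\gg1/K_A$ into a sufficient condition.

**Proposition 2 (Informative Contexts).** *If $K_A\delta_C^3\ge3$, then $\rho<1$. Hence $(\star)$ holds for all admissible $\delta_M$ and class sizes.*

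The proof, in Appendix A.2, is a tangent-line inequality. With $32{,}000$ answers, for example, $\delta_C\ge0.046$ suffices.

### 3.3 Inversion on Counterfactual Examples

A *knowledge conflict* is an input $[c,s,r]$ with a memorized answer $a\ne c$. We need only that the context prefers $c$ and the subject prefers $a$:

$$
v(c)_c-v(c)_a>0>v(s)_c-v(s)_a. \tag{4}
$$

The test examples of Goyal et al. satisfy (4). As in their proof, we take $c$ and $s$ to be absent from $\mathcal D$; §4.3 treats overlap. If $z^{(t)}$ denotes the test logits at time $t$, context reliance is measured by

$$
M_C^{(t)}=\frac{\sigma(z^{(t)})_c}{\sigma(z^{(t)})_c+\sigma(z^{(t)})_a}.
$$

**Theorem 1 (Test-Time Dynamic).** *For any $\eta>0$, the inequalities*

$$
M_C^{(1)}>M_C^{(0)},\qquad M_C^{(1)}>M_C^{(2)} \tag{5}
$$

*hold if and only if both phases in Proposition 1 occur. In particular, (5) holds for all sufficiently large $\eta$ under $(\star)$, and hence whenever $K_A\delta_C^3\ge3$.*

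The proof is in Appendix A.3.

## 4 When Does the Inversion Fail?

### 4.1 Can the condition be weakened?

It cannot.

**Proposition 3 (Necessity).** *If $(\star)$ fails, then no $\eta>0$ produces both phases, and so no $\eta>0$ gives (5).*

The proof is in Appendix A.4.

### 4.2 Do the original assumptions imply it?

They do not. Take

$$
K_A=10^5,\quad K_S=10^3,\quad n_{\mathrm C}=n_{\mathrm{C+S}}=100,\quad o_c=o_r=1,\quad \delta_C=10^{-3},\quad \delta_M=0.9.
$$

These values are admissible. The embeddings are linearly independent, so some $W_V$ realizes any prescribed vectors $v(y)$. By (2) and (3),

$$
m_{\mathrm C}<\log\frac{2\cdot10^5}{999}<6,\qquad
|m_{\mathrm{C+S}}|=\frac{\log 8991}{1+3/\sqrt{999}}>\frac{9}{1.1}>8.
$$

Thus $\rho>1$ and $(\star)$ fails. In fact, the quantity $T_0$ of Appendix A.1 is negative, so the first step *lowers* context reliance for every $\eta>0$.

The error in the original proof is in its Lemma 6, which asserts that $\rho<1$ always. Its argument bounds a ratio $(1+e^P)/(1+e^Q)$ from below by $e^{P-Q}$ when $P>Q$. That inequality goes the other way.

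The exponent in Proposition 2 is also sharp. Fix $1/3<\tau'<\tau<1$ and set $\delta_C=K_A^{-\tau}$ and $\delta_M=1-K_A^{-\tau'}$. As $K_A\to\infty$, (2) and (3) give $\rho\to(\tau+\tau')/(1-\tau)>1$.

### 4.3 What if the test tokens occur in training?

The same proof applies with weights. In the notation of the appendix, step $t$ changes the test gap by $\eta\sum_iw_iF_i^t$, where

$$
w_i=1+\tfrac12\mathbf 1[c=c_i]+\tfrac12\mathbf 1[s=s_i]\in[1,2].
$$

The initial rise therefore occurs exactly when $\sum_iw_iF_i^0>0$. Under $(\star)$, the decline still occurs for large $\eta$, since (9) bounds the weighted sum after doubling $B$.

In particular, suppose that $c$ is new and $s$ is a memorized training subject. The rise is then equivalent to $\rho<2n_{\mathrm C}/(2n_{\mathrm{C+S}}+1)$. This implies $(\star)$, so it is the exact condition for that case. The bound $\rho<1/2$ suffices for every kind of overlap. It holds for fixed $\delta_C,\delta_M$ and large $K_A$, because $m_{\mathrm C}\to\infty$.

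## 5 Conclusion

In the one-layer model, context-parametric inversion follows from comparing two rates of attention saturation. This comparison gives a short proof and the exact range of parameters in which the result holds. Like the original, the result concerns two steps at a suitably large learning rate. It makes no claim about long training runs with small steps or about deep networks.

## A Appendix

### A.1 Proof of Proposition 1

Let $x_i=\phi(c_i)-\phi(s_i)$. Write $g_i^t=x_i^\top W^{(t)}\phi(r)$ for the gap of example $i$ and $\mu_i$ for the pull of its class. The chain rule gives

$$
-\nabla L(W^{(t)})=\sum_iF_i^t\,x_i\phi(r)^\top,\qquad
F_i^t=\frac1n\,\psi'(g_i^t)\,\mu_i(\psi(g_i^t)). \tag{6}
$$

By orthonormality,

$$
\theta_C^\top x_i=-\theta_S^\top x_i=\frac1{\sqrt2},\qquad x_i^\top x_j=1+\mathbf 1[i=j]. \tag{7}
$$

Put $T_t=\sum_iF_i^t$. The $\theta_C$ and $\theta_S$ expressions in the proposition equal $T_t/\sqrt2$ and $-T_t/\sqrt2$. So we must show that $T_0>0>T_1$.

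**First Phase.** All gaps start at zero, so $F_i^0=m_X/(4n)$ on class $X$. Hence

$$
4nT_0=m_{\mathrm C}(n_{\mathrm C}-\rho\,n_{\mathrm{C+S}})>0,
\qquad\text{because}\qquad
\rho<\frac{2n_{\mathrm C}+1}{2n_{\mathrm{C+S}}+1}\le\frac{n_{\mathrm C}}{n_{\mathrm{C+S}}}.
$$

**Second Phase.** By (6) and (7), the first step moves the gaps of class $X$ to $\eta\gamma_X$, where $\gamma_X=T_0+m_X/(4n)$. Clearly $\gamma_{\mathrm C}>\gamma_{\mathrm{C+S}}$. Also,

$$
4n(\gamma_{\mathrm C}+\gamma_{\mathrm{C+S}})=m_{\mathrm C}\bigl[(2n_{\mathrm C}+1)-\rho\,(2n_{\mathrm{C+S}}+1)\bigr], \tag{8}
$$

which is positive by $(\star)$. Thus $\gamma_{\mathrm C}>|\gamma_{\mathrm{C+S}}|$.

The pulls are continuous and nonzero on $[0,1]$. So $0<\mu_{\mathrm C}\le B$ and $\mu_{\mathrm{C+S}}\le-b$ for some $B,b>0$ independent of $\eta$. Since $\psi'(g)=e^{-|g|}/(1+e^{-|g|})^2$ lies between $\frac14e^{-|g|}$ and $e^{-|g|}$,

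$$
T_1\le B\,e^{-\eta\gamma_{\mathrm C}}-\frac b{4n}\,e^{-\eta|\gamma_{\mathrm{C+S}}|}. \tag{9}
$$

The first term decays faster, so $T_1<0$ for all sufficiently large $\eta$. ∎

### A.2 Proof of Proposition 2

Each $h_X$ is positive and convex, with $h_X(1)=\log(1/\delta_C)$. Its tangent at $1/2$ gives $m_X/2\ge h_X(1/2)-\log(1/\delta_C)$. Add these inequalities for the two classes. Using $h_{\mathrm{C+S}}(1/2)>0$, $h_{\mathrm C}(1/2)>-(\alpha+\beta_{\mathrm C})/2$, and (2), we get

$$
m_{\mathrm C}+m_{\mathrm{C+S}}>-\alpha-\beta_{\mathrm C}+4\log\delta_C
>\log\bigl[(1-\delta_C)(K_A-1)\delta_C^3\bigr]
\ge\log\frac{K_A\delta_C^3}{3}\ge0.
$$

The third inequality uses $\delta_C<\delta_M/2<1/2$ and $K_A\ge3$. Hence $\rho<1$. ∎

### A.3 Proof of Theorem 1

Let $x=\phi(c)-\phi(s)$. The test tokens are absent from $\mathcal D$, so $x^\top x_i=1$ for every $i$. By (6), step $t$ changes the test gap $g$ by $\eta T_t$. By (1),

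$$
\log\frac{M_C}{1-M_C}=z_c-z_a=\psi(g)\,[v(c)_c-v(c)_a]+(1-\psi(g))\,[v(s)_c-v(s)_a],
$$

which is strictly increasing in $g$ by (4). So $M_C^{(t+1)}-M_C^{(t)}$ has the sign of $T_t$. Thus (5) is equivalent to $T_0>0>T_1$, that is, to the two phases. Propositions 1 and 2 give the remaining claims. ∎

### A.4 Proof of Proposition 3

Suppose that $(\star)$ fails and $T_0>0$. We show that $T_1>0$ for every $\eta>0$.

By (8), $\gamma_{\mathrm{C+S}}\le-\gamma_{\mathrm C}<0$. The first step therefore moves each class toward its more predictive token. Put $d_X=|\alpha-\beta_X|$ and $y_X=(\alpha+\beta_X)/2$. The label's log-odds in class $X$ rise from $y_X$ to $y_X+\varepsilon_X$, where

$$
\varepsilon_X=d_X\bigl(\psi(\eta|\gamma_X|)-\tfrac12\bigr)>0.
$$

We have $|m_X|=d_X/(1+e^{y_X})$ and $y_{\mathrm{C+S}}>y_{\mathrm C}$. Failure of $(\star)$ gives $\rho\ge1$, which forces $d_{\mathrm{C+S}}>d_{\mathrm C}$. Hence $\varepsilon_{\mathrm{C+S}}>\varepsilon_{\mathrm C}$.

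By (3) and (6), the ratio $F_i^1/F_i^0$ on class $X$ is

$$
\kappa_X=4\psi'(\eta\gamma_X)\,\frac{1+e^{y_X}}{1+e^{y_X+\varepsilon_X}}
=\frac{4\psi'(\eta|\gamma_X|)}{1+\psi(y_X)(e^{\varepsilon_X}-1)}.
$$

On passing from $\mathrm C$ to $\mathrm{C+S}$, the numerator of the last fraction does not increase and its denominator increases. So $0<\kappa_{\mathrm{C+S}}<\kappa_{\mathrm C}$. Since $m_{\mathrm{C+S}}<0$,

$$
T_1=\frac{\kappa_{\mathrm C}\,n_{\mathrm C}\,m_{\mathrm C}+\kappa_{\mathrm{C+S}}\,n_{\mathrm{C+S}}\,m_{\mathrm{C+S}}}{4n}>\kappa_{\mathrm C}T_0>0.
$$

The second phase does not occur, and Theorem 1 rules out (5). ∎
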